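\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Ag}{\mathsf{Ag}}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\EK}{\mathsf{E}}
\newcommand{\CK}{\mathsf{C}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\St}{\operatorname{St}}
\newcommand{\av}{\mathsf{av}}
\newcommand{\Snap}{\mathcal{S}}
\newcommand{\WF}{\mathcal{W}}
\newcommand{\ball}{\mathbb{B}}

\title{Homotopy and Common Knowledge of Strategies\\ in Agreement Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose it is common knowledge that a group of agents solves an agreement task. What else must they know about each other's strategies? We study this question for tasks that satisfy a local condition, called tameness, which every colorless task satisfies after two barycentric subdivisions. For tame tasks in compact systems with rooted communication, what must be common knowledge is exactly the homotopy class of the decision map. We then determine the order from which on such forced higher-order knowledge is already common knowledge. For a solvable tame colorless task with a fixed output complex, in the iterated snapshot model with $t\geq 2$ failures, this order is bounded, linear in $t$, or infinite. The case depends only on the regions of the output complex in which decisions can lie: the order is bounded if they are all contractible, and finite exactly if their fundamental groups are all finite. Its finiteness is undecidable. Finally, $k$-set agreement with $k\geq 2$ and $t<k$ forces no common knowledge beyond correctness.
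\end{abstract}

\section{Introduction}

The epistemic analysis of distributed systems usually takes the protocol to be common knowledge~\cite{HM90}. In logics for strategic reasoning, this assumption is called the informed semantics, and its opposite is the uninformed semantics~\cite{MM18}. Belardinelli et al.~\cite{BKL21} interpolate between the two by specifying whose strategies each agent knows. Sierra Miranda and Studer~\cite{SS25} add higher-order knowledge by means of \emph{information perspectives}. They exhibit two phenomena: a move in Hanabi that needs second-order knowledge of a strategy, and a consensus scenario that needs common knowledge of a strategy.

These examples raise a general question. Which tasks need which knowledge of strategies, and of which order? In~\cite{SS25}, an agent who is not informed about $b$'s strategy considers every strategy of $b$ possible, including those that violate the task. To isolate the role of the task, we assume instead that it is common knowledge that the task is solved. Then even an agent who knows only her own strategy knows something about the other strategies, since they must fit with hers. Iterating this argument yields facts about strategies that are mutually known to order $m$ under \emph{every} information perspective. Borrowing a term of Lewis~\cite{Lewis}, we call the strongest fact that is common knowledge under every perspective a \emph{convention}. The \emph{depth} of a task is the least order at which the hierarchy of forced knowledge reaches common knowledge.

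\textbf{Contribution.}
We determine conventions and depth for \emph{tame} tasks. Tameness is a local condition on the complex of permitted outputs. Consensus and approximate agreement on a path satisfy it, and every colorless task does so after two barycentric subdivisions, which do not affect solvability.

Our first result (Theorem~\ref{th:main}) holds for tame tasks in all compact systems with rooted communication graphs. It states that conventions are the homotopy classes of continuous solutions of the task. Thus the homotopy class must be common knowledge, and under a finite perspective nothing more is. For consensus, the class determines all strategies, which explains the example of~\cite{SS25}. For wait-free agreement in a sphere $S^2$ with binary inputs, the conventions of $n$ agents correspond to the elements of $\pi_{n-1}(S^2)$.

Our main result (Theorem~\ref{th:tri}) is a trichotomy for solvable tame colorless tasks in the iterated snapshot model with $t\geq 2$ failures. Call a component of the set of outputs that an agent knows to be permitted a \emph{region} if some correct protocol decides in it. With constants that depend only on the output complex, the depth is
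\begin{enumerate}
\item $O(1)$ if all regions are contractible;
\item $\Theta(t)$ if all regions have finite fundamental group and one of them is not contractible;
\item infinite otherwise.
\end{enumerate}
Agreement in an interval, a sphere, and a circle realizes the three cases. In the second case, the bound involves neither the number of agents nor the number of rounds. In the third case, for every $m$ there is a fact about strategies that must be known to order $m$ but need not be known to order $m+1$.

Finally, we show that finiteness of the depth is undecidable, and that $k$-set agreement, which is not tame in general, has only one convention if $k\geq 2$ and $t<k$.

The topological theory of distributed computing~\cite{HKR,HS99} and its epistemic reading~\cite{GLR21} describe when a task has \emph{some} solution; for general models see~\cite{ACN23,CG23}. We study the space of \emph{all} solutions. States that contain a strategy profile are used in~\cite{HvdM18}. The passage from homotopies to chains of small changes is classical simplicial approximation~\cite{Spanier}, and related ideas occur in the reconfiguration of graph homomorphisms~\cite{Doch,Wrochna}. Our bounds on the depth are epistemic counterparts of results on the width of homotopies. Calder and Siegel~\cite{CS80,CS80b} found that finiteness of the fundamental group governs the existence of uniform bounds, and the linear dependence on dimension goes back to Gromov's estimates for loop spaces~\cite{Gromov}; see also~\cite{SW84}. We give direct proofs, since our homotopies must respect the validity condition of the task and our domain is a space of runs with failures.

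\section{The model}

Fix a set $\Ag$ of $n\geq 2$ agents. Complexes are abstract simplicial complexes, and they are finite except for universal covers. A point of the realization $|K|$ is a probability vector $x$ on the vertices whose support $\supp x$ is a simplex. We use the $\ell^1$-norm, so $\|x-y\|<2$ if and only if the two supports meet. We identify a vertex with its unit vector and a simplicial map with its affine extension. All maps between spaces are continuous.

\begin{definition}
A \emph{communication graph} $G$ assigns to each agent $a$ the set $G(a)\ni a$ of agents that $a$ hears. It is \emph{rooted} if there is an agent, called a root, from whom every agent can be reached along the relation ``is heard by''.

A \emph{system} consists of a finite set of initial positions, an equivalence relation $\sim_a$ on it for each agent, and a nonempty set $\Run$ of \emph{runs} $\rho=vG_1G_2\ldots$, where $v$ is an initial position and all $G_i$ are rooted. We require $\Run$ to be closed in the product topology, so it is compact.
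\end{definition}

Agents have perfect recall and pass on all that they have seen. The \emph{view} of $a$ in $\rho$ after $r$ rounds is given by
\[
\rho_a^0:=(a,[v]_{\sim_a}),\qquad \rho_a^{r+1}:=(a,\{\rho_b^r \mid b\in G_{r+1}(a)\}).
\]
We set $\rho^r:=\{\rho^r_a\mid a\in\Ag\}$. The \emph{protocol complex} $P_r$ consists of the nonempty subsets of the sets $\rho^r$.

We will use two standard families of systems~\cite{HKR}. Let $J$ be a complex of inputs. The initial positions are the functions $v$ from agents to vertices with $v(\Ag)\in J$, and $v\sim_a v'$ means $v(a)=v'(a)$.
\begin{enumerate}
\item The \emph{$t$-resilient snapshot system} $\Snap_{n,t}(J)$, for $0\leq t<n$, allows all sequences of graphs in which the sets $G(a)$ are linearly ordered by inclusion and have at least $n-t$ elements.
\item The \emph{wait-free immediate snapshot system} $\WF_n(J)$ allows all sequences of graphs of the form $G(a)=\{b\mid b\preceq a\}$, where $\preceq$ is a total preorder.
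\end{enumerate}
Every agent in the smallest set $G(a)$ is a root. We use the standard fact~\cite{HKR,HS99} that in $\WF_n(J)$, the simplices $\rho^{r+1}$ that continue a given $\rho^r$ form a subdivision of it, the standard chromatic subdivision, and that the mesh of the iterated subdivisions tends to $0$.

\begin{definition}
A \emph{task} consists of an output complex $O$ and a subcomplex $\Delta(v)\subseteq O$ for each initial position $v$. We write $\Delta(\rho):=\Delta(v)$ if $\rho$ starts in $v$, and for $\tau\in P_r$ we set
\[
\Delta(\tau):=\bigcap\{\Delta(\rho)\mid \tau\subseteq\rho^r\}.
\]
A task in $\Snap_{n,t}(J)$ or $\WF_n(J)$ is \emph{colorless} if $\Delta(v)=\Delta(v(\Ag))$ for a monotone assignment $\sigma\mapsto\Delta(\sigma)$ of subcomplexes to the simplices of $J$.
\end{definition}

Note that $\tau\subseteq\tau'$ implies $\Delta(\tau)\subseteq\Delta(\tau')$. For a single view $u$, we write $\Delta(u)$ for $\Delta(\{u\})$. Suppose the task is colorless and $\sigma$ is the set of inputs that occur in the views of $\tau$. Then $\tau$ occurs in a run whose set of inputs is exactly $\sigma$, because agents who have not been heard of can be given an input from $\sigma$. Hence $\Delta(\tau)=\Delta(\sigma)$.

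\begin{definition}
A \emph{strategy} for $a$ is a function from runs to vertices of $O$ that, for some $r$, depends only on $\rho^r_a$. We then say that it is \emph{determined at $r$}. An \emph{assignment} $\chi$ gives each agent $a$ a strategy $\chi(a)$. We set
\[
\chi[\rho]:=\{\chi(a)(\rho)\mid a\in\Ag\}
\]
and call $\chi$ \emph{correct} if $\chi[\rho]\in\Delta(\rho)$ for all runs $\rho$.
\end{definition}

By compactness, every decision rule that terminates in all runs yields a strategy. We identify rules that differ only in the time of the decision. A correct assignment that is determined at $r$ is also a simplicial map $\chi:P_r\to O$ with $\chi(\tau)\in\Delta(\tau)$.

We now recall the information perspectives of~\cite{SS25}. Let $\Ag^{\geq2}$ be the set of words of length at least $2$ over $\Ag$ in which adjacent letters differ. The word $abc$, for instance, says that $a$ knows that $b$ knows $c$'s strategy.

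\begin{definition}
An \emph{information perspective} is a set $\I\subseteq\Ag^{\geq 2}$. We put
\begin{align*}
\I_a&:=\{a\}\cup\{b\mid ab\in\I\},\\
\I[a]&:=\{w\in\Ag^{\geq2}\mid aw\in\I\}\cup\{w\in\I\mid w\text{ begins with }a\}.
\end{align*}
A \emph{state} is a pair $(\chi,\I)$ with $\chi$ correct. We write $(\chi,\I)\trianglelefteq_a(\chi',\I')$ if $\chi$ and $\chi'$ agree on $\I_a$ and $\I[a]\subseteq\I'$.

A \emph{fact} is a set $F$ of correct assignments. We write $(\chi,\I)\Vdash\EK^mF$ if $\chi'\in F$ for all states $(\chi',\I')$ that are reachable from $(\chi,\I)$ in at most $m$ steps of the relations $\trianglelefteq_a$. We write $(\chi,\I)\Vdash\CK F$ if this holds for all $m$.
\end{definition}

This is the accessibility relation of~\cite{SS25} before play begins, restricted to correct assignments. At that time the history plays no role for facts about strategies, so we omit it. In our setting, an environment chooses the communication graphs, and strategies concern only the decisions.

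\begin{definition}
The \emph{distance} $d(\chi,\chi')$ is the least $m$ for which there are correct assignments $\chi=\chi_0,\ldots,\chi_m=\chi'$ such that any two consecutive ones agree on some agent. It is $\infty$ if there is no such $m$. We set
\[
[\chi]_m:=\{\chi'\mid d(\chi,\chi')\leq m\},\qquad [\chi]:=\{\chi'\mid d(\chi,\chi')<\infty\}.
\]
The sets $[\chi]$ are the \emph{conventions} of the task. Its \emph{depth} $\lambda$ is the supremum of all finite distances.
\end{definition}

The strategy of $b$ is \emph{common knowledge in $\I$} if $\I$ contains all words of $\Ag^{\geq2}$ that end in $b$. We call $\I$ \emph{deficient} if no strategy is common knowledge in $\I$ or in any $\I[a_1]\cdots[a_j]$. Every finite perspective is deficient.

\begin{lemma}\label{l:persp}
Let $\chi$ be correct and $F$ be a fact.
\begin{enumerate}
\item We have $(\chi,\I)\Vdash\EK^mF$ for all $\I$ if{f} $[\chi]_m\subseteq F$. Hence $(\chi,\I)\Vdash\CK F$ for all $\I$ if{f} $[\chi]\subseteq F$.
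\item If $\lambda<\infty$ and all words in $\I$ have length at most $\ell$, then $(\chi,\I)\Vdash\EK^{\ell+\lambda}F$ implies $(\chi,\I)\Vdash\CK F$.
\item If $\I$ is deficient and a correct $\chi'$ differs from $\chi$ only in one strategy, then a state $(\chi',\I')$ with deficient $\I'$ is reachable from $(\chi,\I)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each step $\trianglelefteq_a$ preserves $a$'s strategy. Conversely, if $\chi$ and $\chi'$ agree on $a$, then $(\chi,\emptyset)\trianglelefteq_a(\chi',\emptyset)$. This proves the first claim.

For the second, let $a_1,a_2,\ldots$ alternate between two agents. By induction on $j\geq1$, the words in $\I[a_1]\cdots[a_j]$ have length at most $\ell-j+1$ if they begin with $a_j$, and at most $\ell-j$ otherwise. So $(\chi,\emptyset)$ is reachable in $\ell$ steps. Thus $\EK^{\ell+\lambda}F$ yields $[\chi]=[\chi]_\lambda\subseteq F$.

For the third, suppose the strategy of $b$ differs and choose $a_1\cdots a_jb\in\Ag^{\geq2}\setminus\I$. By induction, $a_{i+1}\cdots a_jb\notin\I[a_1]\cdots[a_i]$ for $i<j$. Hence $b\notin(\I[a_1]\cdots[a_{j-1}])_{a_j}$. We take steps for $a_1,\ldots,a_{j-1}$ that keep $\chi$, and then a step for $a_j$ to $(\chi',\I[a_1]\cdots[a_j])$.
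\end{proof}

So a task forces common knowledge beyond correctness exactly if it has more than one convention. Further, for each $m<\lambda$ there is a fact $[\chi]_m$ that is forced to order $m$ but not to order $m+1$, and for $m\geq\lambda$ there is no such fact.

\section{First examples}

\begin{example}\label{ex:consensus}
In \emph{consensus}, $O$ has no edges. In a correct assignment, all agents therefore use the same function on runs. Hence distinct correct assignments share no strategy, every convention is a singleton, and the whole assignment must be common knowledge. In $\Snap_{2,0}(J)$ with binary inputs, taking the minimum and taking the maximum are different conventions. This is the scenario of~\cite{SS25}.
\end{example}

\begin{example}\label{ex:binary}
Let $y_0,y_1$ be vertices of a complex $O$. \emph{Binary agreement in $O$} is the colorless task in which $J$ is the edge $\{0,1\}$, the complex $\Delta(\{i\})$ is the vertex $y_i$, and $\Delta(\{0,1\})=O$. If $O$ consists of two points, this is consensus. If $O$ is a path, it is approximate agreement. If $O$ is a long cycle, the agents agree approximately on a direction in the plane. They can then get from $y_0$ to $y_1$ clockwise or counterclockwise, and we will see that this choice has to be common knowledge.
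\end{example}

The \emph{star} $\St(y)$ of a vertex $y$ consists of the simplices $\tau$ with $\tau\cup\{y\}\in O$. A complex $M$ is a \emph{cone} with \emph{apex} $y$ if $y$ is a vertex of $M$ and $\tau\cup\{y\}\in M$ for all $\tau\in M$. A subcomplex is \emph{induced} if it contains every simplex of $O$ whose vertices it contains.

\begin{definition}
A task is \emph{tame} if all $\Delta(v)$ are induced and the following holds. For every intersection $D$ of one or more of the $\Delta(v)$ and every nonempty set $A$ of vertices of $O$, the complex $D\cap\bigcap_{y\in A}\St(y)$ is empty or a cone.
\end{definition}

Consensus is tame. So is agreement on a path where all $\Delta(v)$ are subpaths, since the complexes in question are paths with at most three vertices. To \emph{subdivide} a task, we replace $O$ and all $\Delta(v)$ by their barycentric subdivisions.

\begin{lemma}\label{l:tame}
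If all $\Delta(v)$ are induced, then the subdivided task is tame. Hence every task is tame after two subdivisions.
\end{lemma}
\begin{proof}
After a subdivision, all $\Delta(v)$ are induced. Let $D$ be an induced subcomplex of $O$ and $A$ be a nonempty set of simplices of $O$. Let $Q$ be the set of simplices of $D$ that are comparable under inclusion with all members of $A$, and assume $Q\neq\emptyset$. The complex to be examined consists of the chains in $Q$. So we need an element of $Q$ that is comparable with all others.

Suppose some $\tau\in Q$ contains a member of $A$. Let $\alpha$ be the union of the members of $A$ contained in $\tau$. The remaining members contain $\tau$, so $\alpha\in Q$. Any $\tau'\in Q$ either contains all members that form $\alpha$ or is contained in one of them. Thus it is comparable with $\alpha$.

Otherwise, all elements of $Q$ are subsets of $\bigcap A$. Since $D$ is induced, their union belongs to $D$, and it is the largest element of $Q$.
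\end{proof}

In particular, binary agreement in $O$ is tame whenever $O$ is a barycentric subdivision.

\section{Conventions}

In this section, we fix an arbitrary system and a task. We first describe what the agents can agree on in the limit.

\begin{definition}
A map $f$ on $\Run$ is \emph{invariant} if $f(\rho)=f(\rho')$ whenever some agent has the same views in $\rho$ and $\rho'$ in all rounds. A \emph{limit solution} is an invariant map $f:\Run\to|O|$ with $\supp f(\rho)\in\Delta(\rho)$ for all $\rho$. Two limit solutions are \emph{homotopic} if they are joined by a path of limit solutions that is continuous for the supremum norm.

Limit solutions $f,g$ are \emph{contiguous} if $\supp f(\rho)\cup\supp g(\rho)\in\Delta(\rho)$ for all $\rho$. We let $\delta(f,g)$ be the least number of steps in a chain of contiguous limit solutions from $f$ to $g$.
\end{definition}

\begin{lemma}\label{l:close}
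If $f,g$ are limit solutions with $\|f(\rho)-g(\rho)\|<2$ for all $\rho$, then $\delta(f,g)\leq2$. In general, $f$ and $g$ are homotopic if{f} $\delta(f,g)<\infty$.
\end{lemma}
\begin{proof}
In the first case, the coordinatewise minimum of $f$ and $g$ never vanishes. Its normalization is a limit solution that is contiguous to both. Hence a homotopy can be cut into finitely many such steps. Conversely, contiguous limit solutions are joined by a straight line.
\end{proof}

The next lemma is the convergence of averaging in rooted networks~\cite{CFN15}. We include the short proof.

\begin{lemma}\label{l:av}
For every $r$, there is an invariant map $\av_r:\Run\to|P_r|$ with $\supp\av_r(\rho)\subseteq\rho^r$.
\end{lemma}
\begin{proof}
After round $r$, agent $a$ holds the unit vector $\rho^r_a$. In each later round, she replaces her vector by the average of those she hears. Among any $n^2$ consecutive rounds, some agent $b$ is a root in at least $n$. Consider the agents whose vector gives positive weight to the vector that $b$ held at the start of this block. This set never shrinks, and it grows in each round with root $b$ until it is $\Ag$. At the end of the block, all these weights are at least $n^{-n^2}$. So the diameter of the set of vectors has been multiplied by at most $1-n^{-n^2}$.

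The convex hulls of the vectors are nested. Hence all agents converge, uniformly in $\rho$, to the same limit $\av_r(\rho)$. It is continuous in $\rho$, and it is determined by the views of any single agent.
\end{proof}

We call a map $\psi:|P_r|\to|O|$ \emph{carried} if $\psi(|\tau|)\subseteq|\Delta(\tau)|$ for all $\tau\in P_r$. In this case, $\psi\circ\av_r$ is a limit solution.

Let $\chi$ be correct. A limit solution $f$ is a \emph{limit} of $\chi$ if $\supp f(\rho)\subseteq\chi[\rho]$ for all $\rho$. For large $r$, the map $\chi\circ\av_r$ is a limit of $\chi$, and any two limits of $\chi$ are contiguous. Conversely, an assignment $\chi$ \emph{follows} $f$ if $\chi[\rho]\subseteq\supp f(\rho)$ for all $\rho$. Then $\chi$ is correct and its limits are contiguous to $f$.

\begin{lemma}\label{l:round}
Let $f$ be an invariant map into a normed space and $\varepsilon>0$. There is an $r$ such that $\|f(\rho)-f(\rho')\|<\varepsilon$ whenever some agent has the same view in $\rho$ and $\rho'$ after $r$ rounds. Moreover, every limit solution is followed by some assignment.
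\end{lemma}
\begin{proof}
For fixed $a$, consider the pairs of runs with the same view of $a$ after $r$ rounds and $\|f(\rho)-f(\rho')\|\geq\varepsilon$. These sets are compact and decrease with $r$. By invariance, their intersection is empty, so one of them is empty.

For a limit solution, let $1/\varepsilon$ be the number of vertices of $O$. For each view after $r$ rounds, choose a run $\rho$ with this view and decide on a vertex of weight at least $\varepsilon$ in $f(\rho)$. That vertex has positive weight in all runs with this view.
\end{proof}

Thus a task has a correct assignment if{f} it has a limit solution. The latter depends only on the spaces $|\Delta(v)|$, so subdividing does not affect solvability.

We call $\chi$ and $\chi'$ \emph{compatible} if $\chi[\rho]\cup\chi'[\rho]\in\Delta(\rho)$ for all $\rho$. Then every assignment that takes each strategy from $\chi$ or from $\chi'$ is correct. In particular, $d(\chi,\chi')\leq2$.

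\begin{lemma}\label{l:down}
Let $f,f'$ be limits of $\chi,\chi'$ with $\delta(f,f')=N<\infty$. Then $\chi$ and $\chi'$ are joined by a chain of compatible assignments with $N+2$ steps. Hence $d(\chi,\chi')\leq2N+4$.
\end{lemma}
\begin{proof}
Let $f=f_0,\ldots,f_N=f'$ be a chain of contiguous limit solutions and let $\chi_i$ follow $f_i$. Then $\chi,\chi_0,\ldots,\chi_N,\chi'$ is as required.
\end{proof}

The converse direction is where we use tameness.

\begin{lemma}\label{l:up}
If the task is tame and $f,f'$ are limits of $\chi,\chi'$, then
\[
\delta(f,f')\leq3\,d(\chi,\chi')+1.
\]
\end{lemma}
\begin{proof}
Any two limits of the same assignment are contiguous. So it suffices to show that if $\chi(a)=\chi'(a)$ for some $a$, then $\chi$ and $\chi'$ have limits at $\delta$-distance at most $2$.

Let both be determined at $r$. For $\tau\in P_r$, we set
\[
M(\tau):=\Delta(\tau)\cap\bigcap\{\St(\chi(a)(\rho))\mid\tau\subseteq\rho^r\}.
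\]
Correctness and $\chi(a)=\chi'(a)$ give $\chi(\tau),\chi'(\tau)\in M(\tau)$. Therefore $M(\tau)$ is a cone, say with apex $y_\tau$. Also, $\tau\subseteq\tau'$ implies $M(\tau)\subseteq M(\tau')$.

For $x\in|P_r|$, let $\mu$ be the largest coordinate of $x$ and put $\tau_s:=\{u\mid x_u>s\mu\}$ for $0\leq s<1$. Define
\[
h(x):=2\int_0^{1/2}y_{\tau_s}\,ds,
\]
and let $g(x)$ be the normalization of $\sum_u\max(0,x_u-\mu/2)\,\chi(u)$. Define $g'$ in the same way from $\chi'$. The map $h$ is continuous by dominated convergence, since for all but finitely many $s$ the set $\tau_s$ is constant near $x$.

The support of $g(x)$ is $\chi(\tau_{1/2})\in M(\tau_{1/2})$. We add to it the apexes $y_{\tau_s}$ for $s\leq1/2$, in order of increasing $\tau_s$. Each time we obtain a simplex of $M(\tau_s)$. Thus
\[
\supp g(x)\cup\supp h(x)\in M(\tau_0)\subseteq\Delta(\supp x),
\]
and likewise for $g'$. Hence $g\circ\av_r$ and $g'\circ\av_r$ are limits of $\chi$ and $\chi'$, and both are contiguous to the limit solution $h\circ\av_r$.
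\end{proof}

\begin{theorem}\label{th:main}
Consider a tame task in any system.
\begin{enumerate}
\item Taking limits induces a bijection between conventions and homotopy classes of limit solutions.
\item Let $\I$ be deficient, for instance finite. Then $(\chi,\I)\Vdash\CK F$ if{f} $F$ contains every correct assignment whose limits are homotopic to those of $\chi$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas~\ref{l:close}, \ref{l:down}, and~\ref{l:up}, two correct assignments are in the same convention if{f} their limits are homotopic. By Lemma~\ref{l:round}, every homotopy class contains a limit.

For the second claim, all assignments reachable from $(\chi,\I)$ lie in $[\chi]$. Conversely, Lemma~\ref{l:down} joins $\chi$ to each member of $[\chi]$ by compatible steps. Each such step can be carried out one agent at a time. So all of $[\chi]$ is reachable by Lemma~\ref{l:persp}(3).
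\end{proof}

\section{From higher-order to common knowledge}

We turn to the depth of a task.

\begin{definition}
A subcomplex $D$ of $O$ is a \emph{region} if there are a correct $\chi$, determined at some $r$, and a vertex $u$ of $P_r$ such that $D$ is the component of $\Delta(u)$ that contains $\chi(u)$.
\end{definition}

In the snapshot systems, we will need the following modification of a correct $\chi$ that is determined at $r$. Fix an element $u_\tau$ of each $\tau\in P_r$. Let $\chi^+$ be the assignment in which an agent with view $(a,\tau)$ after round $r+1$ decides on $\chi(u_\tau)$. Then $\chi^+[\rho]\subseteq\chi[\rho]$. So $\chi^+$ is correct and its limits are limits of $\chi$.

\begin{theorem}\label{th:upper}
For every complex $O$, there is a constant $c$ such that the following holds for all systems and all tame tasks with output complex $O$.
\begin{enumerate}
\item If all regions are contractible, then $\lambda\leq c$.
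\item If all regions have finite fundamental group, then $\lambda\leq cn$.
\item If, in the second case, the system is $\Snap_{n,t}(J)$ and the task is colorless, then $\lambda\leq c(t+1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with choices that depend only on $O$. For every contractible subcomplex $D$, fix a contraction $\kappa_D:|D|\times[0,1]\to|D|$. For every connected subcomplex $D$ with finite fundamental group, the universal cover $\widetilde D$ is a finite complex. The inclusion of its $1$-skeleton $\widetilde D^{(1)}$ is null-homotopic. Fix a null-homotopy and compose it with the covering map. This gives
\[
\widetilde\kappa_D:|\widetilde D^{(1)}|\times[0,1]\to|D|,
\]
which is the covering map at time $0$ and constant at time $1$. By uniform continuity, there is an $m$ such that each of these finitely many homotopies moves points by less than $2$ during any time interval of length $1/m$.

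Now let $d(\chi,\chi')<\infty$. By Lemmas~\ref{l:up} and~\ref{l:down}, there is a chain $\chi=\chi_0,\ldots,\chi_N=\chi'$ of compatible assignments, all determined at some $r$. We have no bound on $N$, and our aim is to shorten this chain. For a vertex $u$ of $P_r$, let $\gamma_u:[0,1]\to|O|$ be the polygonal path with $\gamma_u(i/N)=\chi_i(u)$. By compatibility,
\begin{equation}\label{eq:paths}
\textstyle\bigcup_{u\in\tau}\supp\gamma_u(s)\in\Delta(\tau)\qquad\text{for all $\tau\in P_r$ and $s\in[0,1]$.}
\end{equation}
In particular, $\gamma_u$ is an edge path in a region $D_u\subseteq\Delta(u)$. We set
\[
H(x,s):=\sum_ux_u\gamma_u(s).
\]
For carried maps $\psi,\psi'$, we abbreviate $\delta(\psi\circ\av_r,\psi'\circ\av_r)$ by $\delta(\psi,\psi')$.

Suppose the vertices of $P_r$ are partitioned into classes $U_1,\ldots,U_k$. Put
\[
w_j(x):=\sum_{u\in U_j}x_u,\qquad H_j(x,s):=\frac1{w_j(x)}\sum_{u\in U_j}x_u\gamma_u(s)\quad\text{if }w_j(x)>0.
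\]
We call the partition \emph{good} if for each $j$ there is a map $R_j(x,s,q)$, defined for $w_j(x)>0$ and $s,q\in[0,1]$, such that
\begin{enumerate}
\item[(a)] $R_j(x,s,q)\in|\Delta(\supp x)|$;
\item[(b)] $R_j(x,s,0)=H_j(x,s)$, and $R_j(x,s,1)$ does not depend on $s$;
\item[(c)] $\|R_j(x,s,q)-R_j(x,s,q')\|<2$ if $|q-q'|\leq1/m$.
\end{enumerate}
We claim that a good partition into $k$ classes yields
\begin{equation}\label{eq:good}
\delta(H(\cdot,0),H(\cdot,1))\leq k(4m+2).
\end{equation}

The idea is to let the classes run through the chain one after the other. For $i=1,2,3$, set $\theta_i(w):=\min(1,\max(0,4kw-i))$. Then $\theta_1$ vanishes near $0$, and $\theta_{i+1}(w)>0$ implies $\theta_i(w)=1$. Since $w_j(x)\geq1/k$ for some $j$, we can define
\[
s_j(x):=\frac{\sum_{i\leq j}\theta_3(w_i(x))}{\sum_{i\leq k}\theta_3(w_i(x))},\qquad h_j(x):=H(x,s_j(x)).
\]
The maps $h_j$ are carried by~\eqref{eq:paths}, with $h_0=H(\cdot,0)$ and $h_k=H(\cdot,1)$. Fix $j\geq1$. For $i\in\{j-1,j\}$, let
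\[
\Phi_i^q(x):=(1-\theta_1)\,h_i(x)+\theta_1\,R_j(x,s_i(x),q\theta_2),
\]
where $\theta_1$ and $\theta_2$ are evaluated at $w_j(x)$ and the last term is omitted if $\theta_1=0$. If $q\theta_2=0$, then $\supp\Phi_i^q(x)\subseteq\supp h_i(x)$ by~(b). Otherwise $\theta_1=1$ and (a) applies. So $\Phi_i^q$ is carried, and $\delta(h_i,\Phi_i^0)\leq1$. By~(c) and Lemma~\ref{l:close}, we have $\delta(\Phi_i^0,\Phi_i^1)\leq2m$.

Moreover, $\Phi^1_{j-1}=\Phi^1_j$. Indeed, if $\theta_3(w_j(x))=0$, then $s_{j-1}(x)=s_j(x)$. Otherwise $\theta_1=\theta_2=1$, and the two values agree by~(b). Therefore $\delta(h_{j-1},h_j)\leq4m+2$, which proves~\eqref{eq:good}.

The maps $H(\cdot,0)$ and $H(\cdot,1)$ give limits of $\chi$ and $\chi'$. By Lemma~\ref{l:down}, we get $d(\chi,\chi')\leq2k(4m+2)+4$. It remains to find good partitions.

Case 1. We put $u$ and $u'$ in the same class if $D_u=D_{u'}$. The number of classes is bounded in terms of $O$. Let $D$ be the region of $U_j$. By tameness, $D$ is induced, so $H_j(x,s)\in|D|$. We set $R_j(x,s,q):=\kappa_D(H_j(x,s),q)$. Condition~(a) holds because $D\subseteq\Delta(u)\subseteq\Delta(\supp x)$ for $u\in U_j\cap\supp x$.

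Case 2. We let $U_j$ consist of the views of the $j$-th agent. If $w_j(x)>0$, then $U_j\cap\supp x$ is a single view $u$, which is locally constant in $x$, and $H_j(x,s)=\gamma_u(s)$. Fix a lift $\widetilde\gamma_u$ of $\gamma_u$ to $\widetilde D_u$ and set
\[
R_j(x,s,q):=\widetilde\kappa_{D_u}(\widetilde\gamma_u(s),q).
\]
Conditions (a)--(c) hold, and $k=n$.

Case 3. We replace each $\chi_i$ by $\chi_i^+$ and $r$ by $r+1$. Consecutive assignments remain compatible, and the ends still give limits of $\chi$ and $\chi'$. We classify the views $(a,\tau)$ by the size of $\tau$, which gives $t+1$ classes. Two views that belong to the same class and to a common simplex have the same $\tau$, since snapshots are nested. So they have the same path $\gamma_u$ and the same complex $\Delta(u)$. We choose the same lift for them and define $R_j$ as in Case~2.
\end{proof}

\section{Lower bounds}

In this section, we consider a tame colorless task in $\Snap_{n,t}(J)$ with $2\leq t<n$. We show that small depth gives short contractions of all balls in a region. Two maps $g,g'$ into $|K|$ are \emph{contiguous in $K$} if $\supp g(x)\cup\supp g'(x)\in K$ for all $x$. Let $\ball$ be the geometric simplex of dimension $t-1$.

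\begin{lemma}\label{l:ball}
Let $\lambda<\infty$ and let $D$ be a region. Every map $g:\ball\to|D|$ is joined to a constant map by a chain of at most $3\lambda+6$ contiguities in $D$.
\end{lemma}
\begin{proof}
Let $\chi$, $r$, and $u$ witness that $D$ is a region, and let $\sigma$ be the set of inputs in $u$. Choose a run $\bar\rho$ with $u\in\bar\rho^r$ whose set of inputs is $\sigma$. Then $D$ is a component of $\Delta(\sigma)$, and $\chi[\bar\rho]\in D$.

\emph{Step 1: hiding a ball in the runs.}
Fix a set $A$ of $t$ agents. We continue the first $r$ rounds of $\bar\rho$ by one round in which everybody hears everybody. Then we add $\ell$ rounds in which the agents outside $A$ hear exactly each other, while the agents in $A$ hear all of those and perform an immediate snapshot among themselves. Put $s:=r+1+\ell$. After round $s$, the views of the agents outside $A$ form a fixed set $\gamma$ of size $n-t$. The views of the agents in $A$ form a complex $B$, which is the $\ell$-th chromatic subdivision of $\ball$. We choose $\ell$ so large that $g$ has a simplicial approximation $\hat g:B\to D$. It is contiguous to $g$ in $D$.

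Call a run \emph{special} if it begins in this way and, from round $s+1$ on, every agent hears more than $n-t$ agents. For a special run $\rho$, we have $\rho^s=\gamma\cup\beta(\rho)$ with a maximal simplex $\beta(\rho)$ of $B$, and all maximal simplices occur. Also, $\Delta(\rho)=\Delta(\sigma)$ and $\chi[\rho]=\chi[\bar\rho]$.

\emph{Step 2: an assignment that computes $g$.}
Let $L\subseteq P_{s+1}$ be generated by the simplices $\rho^{s+1}$ of special runs. All inputs occur in each of its views, so $\Delta(\tau)=\Delta(\sigma)$ for $\tau\in L$. Each vertex of $L$ has heard a vertex of $B$. Choosing one gives a simplicial map $b:L\to B$ with $b(\rho^{s+1})\subseteq\beta(\rho)$ for special $\rho$.

On $|L|$, the map $\chi$ factors through a simplex of $D$, and $\hat g\circ b$ factors through $\ball$. Since $D$ is connected, they are homotopic in $|D|$. We extend this homotopy to a homotopy of carried maps on $|P_{s+1}|$ that starts at $\chi$. This is done by induction on the remaining simplices $\tau$, using a retraction of $|\tau|\times[0,1]$ onto $(|\tau|\times\{0\})\cup(\partial|\tau|\times[0,1])$. Let $\psi$ be the end of the homotopy and let $\chi'$ follow $\psi\circ\av_{s+1}$. Then
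\begin{equation}\label{eq:computes}
\chi'[\rho]\subseteq\hat g(\beta(\rho))\qquad\text{for special $\rho$.}
\end{equation}
By Theorem~\ref{th:main}, $\chi'\in[\chi]$, and so $d(\chi,\chi')\leq\lambda$. Lemmas~\ref{l:up} and~\ref{l:down} give a chain $\chi'=\chi_0,\ldots,\chi_N=\chi$ of compatible assignments with $N\leq3\lambda+3$. Let them all be determined at $q>s$.

\emph{Step 3: recovering the ball.}
We construct a map $e:|B|\to|P_q|$ such that
\begin{equation}\label{eq:section}
\begin{gathered}
\text{for each $x$ there is a special run $\rho$ with}\\
\supp x\subseteq\beta(\rho)\ \text{ and }\ \supp e(x)\subseteq\rho^q.
\end{gathered}
\end{equation}
For $p\geq s$, let $K_p$ be the poset of all sets $\tau\subseteq\rho^p$ with $\rho$ special and $\#\tau>n-t$. We regard a poset as the complex of its chains.

Let $\tau\in K_p$ have $n-t+1+j$ elements. Define a complex $S(\tau)$ as follows. A maximal simplex gives each agent $a$ who has a view in $\tau$ a new view $(a,\tau_a)$. Here the sets $\tau_a\subseteq\tau$ are linearly ordered by inclusion, have more than $n-t$ elements, and contain the respective agent's own view. Every special run with $\tau\subseteq\rho^p$ can be changed after round $p$ into a special run in which a given simplex of $S(\tau)$ occurs: let all other agents hear everybody.

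The complex $S(\tau)$ is shellable. To see this, call $(a,\tau_a)$ \emph{partial} if $\tau_a\neq\tau$, and list the maximal simplices by increasing number of partial vertices. Consider a face of a maximal simplex. If it omits a partial vertex, then replacing this vertex by $(a,\tau)$ gives an earlier maximal simplex that contains the face. If it contains all partial vertices, then any other maximal simplex containing it has more partial vertices and comes later.

Let $Q(\tau)\subseteq K_{p+1}$ be the poset of simplices of $S(\tau)$ with more than $n-t$ vertices. It consists of the top $j+1$ ranks of the face poset. Every rank selection of the face poset of a pure shellable complex is shellable~\cite{Bjorner}. Thus $Q(\tau)$ is shellable of dimension $j$, and hence $(j-1)$-connected. Further, $\tau\subseteq\tau'$ implies $Q(\tau)\subseteq Q(\tau')$.

A chain in $K_p$ with largest element $\tau$ has dimension at most $j$. By induction on dimension, we therefore obtain a map $e_p:|K_p|\to|K_{p+1}|$ that sends each such chain into $|Q(\tau)|$. The poset map $\beta\mapsto\gamma\cup\beta$ sends the barycentric subdivision of $B$ into $K_s$. We let $e$ be its composition with $e_s,\ldots,e_{q-1}$, where $K_q$ is seen as a subcomplex of the barycentric subdivision of $P_q$.

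Given $x$, let $\tau_p$ be the largest element in the support of its image in $|K_p|$. Then $\tau_s=\gamma\cup\supp x$, $\tau_{p+1}\in Q(\tau_p)$, and $\tau_q=\supp e(x)$. So we can build, round by round, a special run with $\tau_p\subseteq\rho^p$ for $s\leq p\leq q$. This establishes~\eqref{eq:section}.

\emph{Step 4: the chain.}
Consider the maps
\[
g,\quad\hat g,\quad\chi_0\circ e,\quad\ldots,\quad\chi_N\circ e,\quad y,
\]
where $y$ is constant with value in $\chi[\bar\rho]$. By~\eqref{eq:computes} and~\eqref{eq:section}, $\hat g$ and $\chi_0\circ e$ are contiguous in $\Delta(\sigma)$. So are consecutive maps $\chi_i\circ e$, by compatibility and~\eqref{eq:section}. The map $\chi_N\circ e$ has values in the simplex $\chi[\bar\rho]$. Since $D$ is a component of $\Delta(\sigma)$, the whole chain stays in $D$. It has $N+3\leq3\lambda+6$ steps.
\end{proof}

We can now prove our main result.

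\begin{theorem}\label{th:tri}
For every complex $O$, there is a constant $c$ with the following property. Let $2\leq t<n$, and consider a tame colorless task with output complex $O$ that has a correct assignment in $\Snap_{n,t}(J)$.
\begin{enumerate}
\item If all regions are contractible, then $\lambda\leq c$.
\item If all regions have finite fundamental group and one is not contractible, then
\[
\frac{t}{6\dim O}-3\ \leq\ \lambda\ \leq\ ct.
\]
\item If some region has infinite fundamental group, then $\lambda=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{th:upper}. For the lower bounds, assume $\lambda<\infty$ and put $N:=3\lambda+6$. Let $D$ be a region and $Y$ be its universal cover. We first observe that
\begin{equation}\label{eq:lift}
\begin{gathered}
\text{every map $g:\ball\to|Y|$ is joined to a constant map}\\
\text{by a chain $g=g_0,\ldots,g_N$ of contiguities in $Y$.}
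\end{gathered}
\end{equation}
Indeed, project $g$ to $D$, apply Lemma~\ref{l:ball}, and lift the straight-line homotopies. The last map lifts a constant map, so it is constant because $\ball$ is connected.

Since $t\geq2$, any two vertices of $Y$ lie in the image of some $g$. By~\eqref{eq:lift}, they are joined by an edge path of length at most $2N$. As $Y$ is locally finite, it is finite. Thus $D$ has finite fundamental group, which proves the third claim.

Now let $D$ be non-contractible. Then $Y$ is not contractible either. Otherwise, its Euler characteristic $1$ would be a multiple of the degree of the covering, and so $Y=D$. Hence the finite simply connected complex $Y$ has nonzero reduced homology over some field. We use this field for coefficients and let $j$ be the top degree with $H_j(Y)\neq0$. We have $2\leq j\leq\dim O$.

Let $\Omega Y$ be the space of loops at a vertex $y_0$. We use a result of Serre~\cite{Serre}: if $H_i(\Omega Y)\neq0$, then $H_{i'}(\Omega Y)\neq0$ for some $i'$ with $i<i'<i+j$. (In the spectral sequence of the path fibration, $E^2_{j,i}$ is nonzero and receives no differential, so it must support one.) The claimed bound is trivial for $t<4$. For $t\geq4$, since $H_0(\Omega Y)\neq0$, there is an $i$ with
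\begin{equation}\label{eq:degree}
H_i(\Omega Y)\neq0\qquad\text{and}\qquad\frac{t-4}2-\dim O<i\leq\frac{t-4}2.
\end{equation}
Triangulating a singular cycle, we find a finite complex $Z$ of dimension at most $i$ and a map $z:|Z|\to\Omega Y$ that is nonzero on $H_i$. Let $CZ$ be the cone obtained from $|Z|\times[0,1]$ by collapsing $|Z|\times\{1\}$ to a point $*$. Define $g(\zeta,s):=z(\zeta)(s)$ on $CZ$. Since $2(i+1)+1\leq t-1$, the cone embeds in $\ball$. As a contractible compact polyhedron, it is then a retract of $\ball$. So $g$ extends to $\ball$.

Take a chain as in~\eqref{eq:lift}, ending at the constant $y_1$. For $x\in CZ$, let $\eta(x)$ be the polygonal path through $g_0(x),\ldots,g_N(x)$. Let $\Lambda$ be the space of paths from $y_0$ to $y_1$. Concatenation defines a homotopy $z_s:|Z|\to\Lambda$ by
\[
z_s(\zeta):=z(\zeta)|_{[0,s]}\cdot\eta(\zeta,s).
\]
The map $z_1$ is $z$ followed by concatenation with the fixed path $\eta(*)$. This concatenation is a homotopy equivalence $\Omega Y\to\Lambda$, so $z_1$ is nonzero on $H_i$.

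The map $z_0$ factors through the space $W$ of tuples $(x_1,\ldots,x_{N-1})$ such that consecutive members of $y_0,x_1,\ldots,x_{N-1},y_1$ lie in a common simplex. This space is a subcomplex of the product cell complex $|Y|^{N-1}$. Since $H_i(W)\neq0$, we get $i\leq(N-1)\dim O$. Together with~\eqref{eq:degree}, this yields
\[
(3\lambda+6)\dim O>\frac{t-4}2,
\]
and the lower bound in the second claim follows.
\end{proof}

\begin{example}\label{ex:three}
Consider binary agreement in a connected barycentric subdivision $O$. Agents can converge on the average of their inputs as in Lemma~\ref{l:av}. Composing the limit with a path from $y_0$ to $y_1$ gives a limit solution, so the task is solvable for all $t$. Its regions are $y_0$, $y_1$, and $O$. For $2\leq t<n$, the depth is therefore bounded if $|O|$ is an interval, $\Theta(t)$ if $|O|$ is a sphere of dimension at least $2$, and infinite if $|O|$ is a circle.
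\end{example}

\section{Counting conventions}

In the immediate snapshot system, limit solutions are the continuous maps familiar from the theory of wait-free computation. The following description of the space of runs is essentially the geometrization used in~\cite{CG23}.

\begin{lemma}\label{l:geo}
In $\WF_n(J)$, homotopy classes of limit solutions correspond bijectively to classes of carried maps $|P_0|\to|O|$ under homotopy through carried maps.
\end{lemma}
\begin{proof}
Let $p(\rho)\in|P_0|$ be the unique point in all the nested simplices $|\rho^r|$. The map $p$ is continuous and sends the runs with a given initial position onto the corresponding simplex of $P_0$. If some agent never distinguishes $\rho$ and $\rho'$, then $p(\rho)=p(\rho')$, because the mesh tends to $0$. Conversely, if $p(\rho)=p(\rho')$, then the simplices of the two runs share a vertex in each round. Some agent owns such a vertex infinitely often, and by perfect recall she never distinguishes the runs.

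By compactness, $p$ is a quotient map. Hence $\psi\mapsto\psi\circ p$ is a bijection from carried maps to limit solutions, and it preserves the supremum distance.
\end{proof}

\begin{corollary}\label{c:count}
Let $O$ be a connected barycentric subdivision and consider binary agreement in $O$ in the system $\WF_n(J)$.
\begin{enumerate}
\item If $n=2$, the conventions are in bijection with $\pi_1(O)\times\pi_1(O)$.
\item If $O$ is simply connected, they are in bijection with $\pi_{n-1}(O)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The complex $P_0$ is a join of $n$ two-point sets, so it is a sphere $S^{n-1}$. A map is carried if{f} it has the constant values $y_0$ and $y_1$ on the two disjoint simplices where all inputs are $0$ and $1$, respectively. For $n=2$, such a map is a pair of paths from $y_0$ to $y_1$.

In general, restricting maps $S^{n-1}\to|O|$ to these two simplices is a fibration. The carried maps form a fiber, and the base is homotopy equivalent to $|O|\times|O|$. If the base is simply connected, then the path components of the fiber correspond to those of the total space, that is, to $\pi_{n-1}(O)$. Now apply Theorem~\ref{th:main} and Lemma~\ref{l:geo}.
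\end{proof}

For instance, take $|O|=S^2$, so that the agents agree approximately on a direction in space. By the tables in~\cite{Toda}, two agents have one convention, three or four have infinitely many, five or six have two, and seven agents have twelve.

Tameness cannot be dropped from Theorem~\ref{th:main}. If $O$ is the boundary of a triangle and $n=2$, then any two decisions form a simplex. So correctness constrains each strategy separately, and there is only one convention. Yet there are infinitely many homotopy classes. This also shows that subdividing a task can change its conventions.

Our last two results are a limit on what can be computed and an analysis of set agreement. The first uses the same source of undecidability as the known results on solvability~\cite{GK99}.

\begin{corollary}
The following problems are undecidable for tame colorless tasks, even for solvable ones with binary inputs.
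\begin{enumerate}
\item Does the task have more than one convention in $\WF_2(J)$?
\item For any fixed $2\leq t<n$, does it have finite depth in $\Snap_{n,t}(J)$?
\end{enumerate}
\end{corollary}
\begin{proof}
From a finite presentation of a group, we can compute a connected barycentric subdivision $O$ with this fundamental group. Binary agreement in $O$ has one convention in $\WF_2(J)$ if{f} the group is trivial, by Corollary~\ref{c:count}. It has finite depth in $\Snap_{n,t}(J)$ if{f} the group is finite, by Theorem~\ref{th:tri} and Example~\ref{ex:three}. Both properties of presentations are undecidable by the Adian--Rabin theorem~\cite{Rabin}.
\end{proof}

In \emph{$k$-set agreement}, $\Delta(\sigma)$ consists of the subsets of $\sigma$ with at most $k$ elements. For $t<k$, it is solved in $\Snap_{n,t}(J)$ by deciding on the least input heard in the first round. The case $k=1$ is consensus. For larger $k$, the task is not tame in general, and the behavior seen in Example~\ref{ex:consensus} disappears.

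\begin{theorem}
Let $k\geq2$ and $t<k$. Any two correct assignments for $k$-set agreement in $\Snap_{n,t}(J)$ have distance at most $7$. In particular, there is only one convention.
\end{theorem}
\begin{proof}
Let $\chi$ and $\chi'$ be correct and determined at $r$. Call a view $(a,\tau)$ in $P_{r+1}$ \emph{full} if $\tau$ has $n$ elements. Let $z=z(\rho)$ be the total weight of the full views in $\av_{r+1}(\rho)$. It is an invariant map.

Multiply the weights of the full views in $\av_{r+1}(\rho)$ by $\max(0,z-1/5)$ and the other weights by $\max(0,2/5-z)$. The result is nonzero. Normalizing it and applying $\chi^+$ gives a limit $f$ of $\chi$. In the same way, define a limit $f'$ of $\chi'$ using the thresholds $3/5$ and $4/5$. Since the snapshots of a round are nested, we have
\[
z\geq2/5\ \Longrightarrow\ \#\supp f(\rho)=1,\qquad z\leq3/5\ \Longrightarrow\ \#\supp f'(\rho)\leq t.
\]
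Let $\xi$ and $\xi'$ follow $f$ and $f'$. They are compatible with $\chi$ and $\chi'$, respectively.

Fix an agent $a$. By Lemma~\ref{l:round}, after sufficiently many rounds each of her views guarantees $z\leq3/5$ or guarantees $z\geq2/5$. Let $\zeta$ be the strategy that decides like $\xi(a)$ if her view guarantees $z\leq3/5$, and like $\xi'(a)$ otherwise. All its decisions are inputs of the run.

Replace $a$'s strategy in $\xi$ by $\zeta$. This changes a decision only if $z\geq2/5$, and then at most $2\leq k$ values are decided. Replacing it in $\xi'$ changes a decision only if $z\leq3/5$, and then at most $t+1\leq k$ values are decided. So both new assignments are correct, and they agree on $a$. Hence $d(\xi,\xi')\leq3$ and $d(\chi,\chi')\leq7$.
\end{proof}

\section{Conclusion}

For tame tasks, the common knowledge of strategies that correctness forces is the homotopy class of the decision map. For tame colorless tasks in snapshot systems with at least two failures, the hierarchy of forced knowledge reaches common knowledge after a bounded number of levels, after a number linear in the number of failures, or never.

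Apart from set agreement, we have not determined the depth of tasks that are not tame, and other growth rates may occur there. It also remains open how to describe conventions when the permitted outputs depend on who produces them, as in renaming or in the signalling conventions of Hanabi.

\end{document}
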